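\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\Gen}{\overline{\mathrm{gen}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\begin{document}
\title{Tight Generalization Bounds for Quantum Learning\\ from Entangled Data}
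\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the quantum learning framework of Caro et al., the test and training systems of a sample may be entangled. We determine how much this entanglement can increase the generalization error of an arbitrary collective learner, using the true loss of Warsi, Dasgupta and Hayashi. Let $r$ be the Schmidt number of a sample and $\Rad_n$ the Rademacher complexity of the loss class. Every learner with a classical hypothesis has generalization error $O(\sqrt r\,\Rad_n)$, with a sub-Gaussian single-draw tail. Every learner with a quantum hypothesis has expected generalization error $O(r\,\Rad_n)$. Both factors are optimal up to universal constants. In particular, bounded Rademacher complexity, bounded fat-shattering dimension and online learnability all fail to guarantee generalization on entangled data. For a fixed pure state with marginal $\rho$ and at most $e^{n/r}$ hypotheses, the optimal factor is the square root of $\int_0^1\tr[\rho^\alpha]\tr[\rho^{1-\alpha}]\,d\alpha$, which can be large even when the entanglement entropy is close to zero.
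\end{abstract}

\section{Introduction}
A learner disturbs the quantum data that it measures, so its empirical loss cannot be evaluated on the systems used for training. Caro et al.\ \cite{Caro} therefore give each sample a training part and a test part, which may be correlated or entangled. They bound the generalization error by the information that the hypothesis carries about the data, extending the classical bound of \cite{XR}. Warsi, Dasgupta and Hayashi \cite{WDH} revised the definition of the true loss so that the hypothesis is fully independent of the fresh sample, and derived bounds from R\'enyi divergences. Further information-theoretic bounds appear in \cite{DWH,ZSL}.

These bounds contain quantum information terms with no classical counterpart. They do not tell us whether those terms describe a new way to overfit. In classical learning, small Rademacher complexity of the loss class forces every learner to generalize, however much information it keeps. This principle is also widely used for quantum models \cite{CHY,Banchi,Power}. We ask whether it survives when the test and training data are entangled, and what replaces it if it does not.

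The principle fails. We give an explicit class of losses on which every learner has error $O(1/\sqrt n)$ for all separable data. On $n$ entangled samples, a learner with polynomially many gates has error at least $1/4$ on the same class. Our main result gives the exact size of this effect. Entanglement of Schmidt number $r$ multiplies the Rademacher bound by $\sqrt r$ if the hypothesis is classical, and by $r$ if it is quantum. There are no logarithmic factors, no dependence on the ambient dimension, and no assumption that the learner factorizes over the samples. For classes with the usual $1/\sqrt n$ rate, each ebit per sample can thus double the number of samples needed by a classical hypothesis and quadruple the number needed by a quantum one.

\begin{table}[h]
\caption{Worst-case generalization error over all learners, up to universal constants}\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
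\begin{tabular}{|l|l|c|l|l|}
\hline
Test--train state & Hypothesis & Error & Upper bound & Tightness\\
\hline
Separable & classical or quantum & $\Rad_n$ & symmetrization & classical theory\\
Schmidt number $r$ & classical & $\sqrt r\,\Rad_n$ & Theorem \ref{main} & Theorem \ref{lower}\\
Schmidt number $r$ & quantum & $r\,\Rad_n$ & Theorem \ref{quantum} & Theorem \ref{quantum}\\
A given pure state $\psi$ & classical, $\log|\cW|\le n/r$ & $\Rad^*\sqrt{\kappa(\psi)/n}$ & Theorem \ref{pure} & Theorem \ref{pure}\\
\hline
\end{tabular}
\end{table}

\subsection*{Organization of this paper and our contributions}
\begin{itemize}
\item Sections \ref{sec:facts}--\ref{sec:prev} contain the standard facts we use, the learning framework, and a discussion of earlier work.
\item Section \ref{sec:main} proves the bound $O(\sqrt r\,\Rad_n)$ in expectation and in probability. The proof compresses the learner repeatedly, halving its information at each step at a summable cost.
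\item Section \ref{sec:lower} constructs learners that attain this bound.
\item Section \ref{sec:quantum} gives matching bounds for quantum hypotheses.
\item Section \ref{sec:pure} finds the factor for each individual pure state.
\end{itemize}
Table \ref{tab} summarizes the results, in notation defined below.

\section{Notations, Facts and Definitions}\label{sec:facts}
Hilbert spaces are finite-dimensional and logarithms are natural. We write $\|\cdot\|_p$ for Schatten norms and $\|\cdot\|$ for the Euclidean norm. Pure states are identified with their projectors, and $\Phi_d$ is the maximally entangled state on $\C^d\otimes\C^d$. The letters $c,C$ denote positive universal constants that may change between lines. The $\eps_j$ are independent uniform signs.

\begin{definition}[Schmidt number \cite{TH}]
A bipartite state has Schmidt number at most $r$ if it is a mixture of pure states of Schmidt rank at most $r$. The case $r=1$ is that of separable states.
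\end{definition}

\begin{definition}\label{def:kappa}
Let $\psi$ be a bipartite pure state with marginal $\rho$. On Hermitian operators on the support of $\rho$, the Kubo--Mori map is $\Omega(G):=\int_0^1\rho^\alpha G\rho^{1-\alpha}d\alpha$. We denote its trace by
\[
\kappa(\psi):=\int_0^1\tr[\rho^\alpha]\,\tr[\rho^{1-\alpha}]\,d\alpha=\sum_{j,k}\frac{\lambda_j-\lambda_k}{\log\lambda_j-\log\lambda_k}.
\]
Here $\lambda_1,\dots,\lambda_r$ are the nonzero eigenvalues of $\rho$, and a term with $\lambda_j=\lambda_k$ equals $\lambda_j$. We have $1\le\kappa(\psi)\le r=\kappa(\Phi_r)$.
\end{definition}

\begin{fact}[Quantum relative entropy \cite{Hayashi}]\label{f:D}
The relative entropy $D$ does not increase under channels. If $\omega$ has marginals $\omega^{(i)}$, then $\sum_iD(\omega^{(i)}\|\rho_i)\le D(\omega\|\bigotimes_i\rho_i)$. If $\sigma\preceq e^b\rho$, then $D(\sigma\|\rho)\le b$. Moreover,
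\[
\tfrac12\|\sigma-\rho\|_1^2\le D(\sigma\|\rho),\qquad
\|\sqrt\sigma-\sqrt\rho\|_2^2\le-2\log\tr[\sqrt\sigma\sqrt\rho]\le D(\sigma\|\rho).
\]
For $\rho\succ0$ and Hermitian $G$ we have $\tr[G\sigma]\le D(\sigma\|\rho)+\log\tr\,e^{\log\rho+G}$. For traceless Hermitian $G$ we have $D(\rho+tG\|\rho)=\frac{t^2}2\tr[G\,\Omega^{-1}(G)]+O(t^3)$.
\end{fact}

\begin{fact}[\cite{LT,BLM}]\label{f:R}
Let $\N$ be a seminorm.
\begin{enumerate}
\item[(a)] For independent random vectors, $\E\N(\sum_j(x_j-\E x_j))\le2\E\N(\sum_j\eps_jx_j)$.
\item[(b)] $\E\N(\sum_j\eps_ja_jx_j)$ is nondecreasing in each $|a_j|$. Also, $\E|\eps_1+\dots+\eps_k|\ge\sqrt{k/2}$.
\item[(c)] If $G_1,\dots,G_M$ satisfy $\E e^{tG_j}\le e^{t^2v/2}$ for all $t$, then $\E\max_jG_j\le\sqrt{2v\log M}$.
\item[(d)] Let $F$ be a function of $n$ independent variables, each of which can change it by at most $2B/n$. Then $\log\E e^{t(F-\E F)}\le t^2B^2/(2n)$. Hence $\E[F|\cE]\le\E F+B\sqrt{2\log(1/\Pr\{\cE\})/n}$ for every event $\cE$.
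\item[(e)] For $\eta\le1$, the unit sphere and the unit ball of $\mathbb R^d$ have $\eta$-nets of size at most $(1+2/\eta)^d$.
\end{enumerate}
\end{fact}

\begin{fact}[Information in Gaussian noise \cite{Zadik,KC}]\label{f:G}
Let $A$ take values in a finite set $\cA\subset\mathbb R^d$, and let $g$ be an independent standard Gaussian vector. Then
\[
\int_0^\infty I[A;A+ug]\,du\le2\,\E\max_{a\in\cA}\ip ag,\qquad
\E\big\|A-\E[A|A+ug]\big\|^2\le2u^2I[A;A+ug].
\]
\end{fact}
\begin{proof}
We recall the argument of \cite{Zadik}. Let $e(t)$ be the minimum mean squared error at $u=1/t$. It is nonincreasing, and $I[A;A+g/t]=\int_0^txe(x)\,dx$ by \cite{GSV}. This gives the second claim. By Fubini's theorem, the integral in the first claim equals $\int_0^\infty e(t)\,dt$. The function
\[
t\mapsto\max_{a\in\cA}\big\{\ip g{a-A}-t\|a-A\|^2/2\big\}
\]
decreases from $\max_a\ip g{a-A}$ to $0$. Its derivative is $-\|\hat A_t-A\|^2/2$ almost everywhere, where $\hat A_t$ is the point of $\cA$ nearest to $A+g/t$. Integrate, take expectations, and use $e(t)\le\E\|\hat A_t-A\|^2$.
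\end{proof}

The next three facts are needed only for Theorem \ref{pure}.

\begin{fact}[Stahl's theorem \cite{Stahl}]\label{f:S}
If $\rho\succ0$ is a state and $G$ is Hermitian with $\|G\|_\infty\le1$, there is a probability measure $\nu$ on $[-1,1]$ such that $\tr\,e^{\log\rho+tG}=\int e^{tx}d\nu(x)$ for all real $t$.
\end{fact}

\begin{fact}[Quantum covering lemma \cite{AW,Hayashi}]\label{f:C}
Let $\{p_x,\sigma_x\}$ be a finite ensemble with average $\rho$, and let $R>\sum_xp_xD(\sigma_x\|\rho)$. If $M=\lceil e^{nR}\rceil$ and the $x_{w,i}$ are i.i.d.\ with law $p$, then $\E\|M^{-1}\sum_{w=1}^M\bigotimes_{i=1}^n\sigma_{x_{w,i}}-\rho^{\otimes n}\|_1\to0$ as $n\to\infty$.
\end{fact}

\begin{fact}[Talagrand's inequality \cite{Tal}]\label{f:T}
If $a$ is uniform on $\{\pm1\}^d$ and $\mathcal C\subset\mathbb R^d$ is convex, then $\Pr\{a\in\mathcal C\}\Pr\{\mathrm{dist}(a,\mathcal C)>u\}\le e^{-u^2/16}$.
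\end{fact}

\section{Quantum learning framework}\label{sec:frame}
We use the i.i.d.\ setting of \cite{Caro,WDH}. The label set $\mathcal Z$ and the hypothesis set $\cW$ are finite, of arbitrary size. The labels $S=(Z_1,\dots,Z_n)$ are i.i.d.\ with law $P$. Given $S$, the quantum data is $\bigotimes_i\rho(Z_i)$, where $\rho(z)$ is a state on $\cH^{te}\otimes\cH^{tr}$.

A \emph{learner} reads $S$ and applies an arbitrary instrument to all $n$ training systems together. It outputs $W\in\cW$ and a system $\cH^{hyp}$. We say that the hypothesis is \emph{classical} if $\cH^{hyp}=\C$, in which case the learner is a POVM depending on $S$. The losses are Hermitian operators $L(w,z)$ on $\cH^{te}\otimes\cH^{hyp}$, and $B:=\max_{w,z}\|L(w,z)\|_\infty$. Adding a common multiple of the identity makes the losses nonnegative and leaves the generalization error unchanged.

\begin{definition}[Generalization error \cite{WDH}]
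Let $\sigma_i(w,s)$ be the state of the $i$-th test system and the hypothesis system given $W=w$ and $S=s$. Let $\sigma_{hyp}(w)$ be the state of the hypothesis system given only $W=w$. The empirical and true losses are
\[
\hat l(w,s):=\frac1n\sum_{i=1}^n\tr[L(w,z_i)\sigma_i(w,s)],\qquad
l(w):=\E_{Z\sim P}\tr\big[L(w,Z)\big(\rho_{te}(Z)\otimes\sigma_{hyp}(w)\big)\big].
\]
We set $\gen(w,s):=l(w)-\hat l(w,s)$ and $\Gen:=\E\,\gen(W,S)$.
\end{definition}

Each hypothesis $(w,\sigma)$ defines a real function $(z,\varphi)\mapsto\tr[L(w,z)(\varphi\otimes\sigma)]$ of a label and a test state. We measure this function class in the usual way.

\begin{definition}[Rademacher complexity]
For $m\ge1$, let
\[
\Rad_m:=\sup_{(z_j,\varphi_j)_{j\le m}}\frac1m\,\E\sup_{w,\sigma}\Big|\sum_{j=1}^m\eps_j\tr[L(w,z_j)(\varphi_j\otimes\sigma)]\Big|,\qquad
\Rad^*:=\sup_{m\ge1}\sqrt m\,\Rad_m .
\]
Here the $\varphi_j$ are pure states on $\cH^{te}$, labels may repeat, and $\sigma$ ranges over states on $\cH^{hyp}$.
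\end{definition}
By convexity and the symmetry of the signs, $\Rad_m$ is unchanged if the $\varphi_j$ range over Hermitian operators of trace norm at most one.

\section{Discussion on previous works}\label{sec:prev}
\subsection{Generalization bounds}
For a classical hypothesis, \cite{Caro} gives
\begin{equation}\label{eq:caro}
|\Gen|\le B\sqrt{2\chi/n}+B\sqrt{2I[S;W]/n},
\end{equation}
where $\chi$ is the Holevo information between $W$ and the test systems, conditioned on $S$. For quantum hypotheses, their corresponding bound assumes that the learner factorizes over the samples. The single-draw bounds of \cite{WDH,DWH} use a similar product structure. Those of \cite{WDH} contain an additive quantum correction, which \cite{ZSL} sharpens. All of these bounds depend on the information retained by the particular learner. That information can be of order $n$ even for a very simple loss class.

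Bounds from Rademacher complexity or fat-shattering dimension \cite{CHY,Banchi,Power} hold for all learners. They concern a sample of states drawn from a classical distribution, which corresponds to $r=1$ here. On entangled data, the learner chooses the ensemble into which the test systems are steered, and the steered states can be entangled across samples. There is then no fixed sample of states to symmetrize.

Two other lines of work have related features. In \cite{Sharma}, entanglement with a reference system reduces the number of examples needed to learn a unitary. In the theory of steering inequalities, anticommuting observables give unbounded violations \cite{Marciniak}, and dichotomic violations are bounded in terms of the dimension \cite{BN}. Those steering results compare several measurement settings on one copy of a state. We study one measurement on many copies.

\subsection{Techniques}
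Chaining by mutual information goes back to \cite{AAV} and was made sharp in \cite{Liu}. The use of Gaussian observations to obtain sharp bounds is due to Zadik \cite{Zadik}. Khribch and Ch\'erief-Abdellatif \cite{KC} chain posterior means along such observations to compare sub-Gaussian vectors with Gaussian ones. That comparison does not suffice here, because a steered state need not be sub-Gaussian at the scale of its variance. At each step we therefore remove a heavy part and re-encode it by Maurey's empirical method \cite{Maurey}. The Schmidt number bounds the cost of this encoding.

\section{Bounds on the generalization error in expectation and in probability}\label{sec:main}
\begin{theorem}[Classical hypotheses]\label{main}
Suppose that every $\rho(z)$ has Schmidt number at most $r$. Then every learner with a classical hypothesis satisfies
\[
\E|\gen(W,S)|\le C\sqrt r\,\Rad_n .
\]
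Moreover, for every $\delta\in(0,1)$,
\[
\Pr\Big\{|\gen(W,S)|\le C\sqrt r\,\Rad_n+CB\sqrt{\log(1/\delta)/n}\Big\}\ge1-\delta .
\]
\end{theorem}

\subsection{Ensembles of a product state}
Fix labels $z_1,\dots,z_n$ and test states $\rho_1,\dots,\rho_n$ of rank at most $r$. Let $\cK_i$ be the support of $\rho_i$, with projector $\Pi_i$. Let $\cX$ be the real space of tuples $X=(X_1,\dots,X_n)$, with $X_i$ Hermitian on $\cK_i$. We call $i$ a \emph{site}. Define
\[
\ip AX:=\sum_i\tr[A_iX_i],\qquad\|X\|_1:=\sum_i\|X_i\|_1,
\]
\[
\cA:=\{\pm(\Pi_iL(w,z_i)\Pi_i)_{i\le n}:w\in\cW\},\qquad\N(X):=\max_{A\in\cA}\ip AX .
\]
Put $T:=\sqrt n\,\Rad_n$. Taking $n$ equal points in the definition of $\Rad_n$ and using Fact \ref{f:R}(b) gives $B\le\sqrt2\,T$.

Let $U$ be a finite random variable, and let $\omega_U$ be a state of the $n$ test systems such that
\begin{equation}\label{eq:ens}
\E\,\omega_U\preceq e^b\rho_1\otimes\dots\otimes\rho_n
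\end{equation}
for some $b\ge0$. The \emph{displacement} of this ensemble is $X:=(\omega_U^{(i)}-\rho_i)_{i\le n}\in\cX$, where $\omega_U^{(i)}$ is the $i$-th marginal. Theorem \ref{main} will follow from the next statement.

\begin{proposition}\label{prop}
Under \eqref{eq:ens}, $\ \E\N(X)\le CT\sqrt{rn}+CB\sqrt{bn}$.
\end{proposition}

We need four lemmas. The first is the inequality behind bounds for quantum random access codes \cite{Nayak}, applied to an arbitrary post-processing of $U$.

\begin{lemma}\label{l:info}
If $V$ is obtained from $U$ by a classical channel, then
\[
\E\sum_iD\big(\rho_i+\E[X_i|V]\,\big\|\,\rho_i\big)\le I[U;V]+b .
\]
\end{lemma}
\begin{proof}
Let $\omega_V=\E[\omega_U|V]$ and $\bar\omega=\E\,\omega_U$. By Fact \ref{f:D}, the left side is at most
\[
\E D\Big(\omega_V\Big\|\bigotimes_i\rho_i\Big)=\E D(\omega_V\|\bar\omega)+D\Big(\bar\omega\Big\|\bigotimes_i\rho_i\Big).
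\]
Data processing bounds the first term by $\E D(P_{U|V}\|P_U)=I[U;V]$. The second is at most $b$.
\end{proof}

The second lemma is a form of the known equivalence between type 2 and equal-norm type 2 \cite{James}.

\begin{lemma}\label{l:type}
Let $m\le m'$, and let each of $G_1,\dots,G_m\in\cX$ be supported on a single site. Then
\[
\E\N\Big(\sum_{t=1}^m\eps_tG_t\Big)\le3\sqrt{m'}\,\Rad_{m'}\Big(\sum_{t=1}^m\|G_t\|_1^2\Big)^{1/2}.
\]
\end{lemma}

\begin{lemma}[Sparse encoding]\label{l:sparse}
Let $\zeta$ be a random element of $\cX$ with $\E\|\zeta\|_1\le\beta$, where $\beta>0$, and let $0<J\le n$. There is a discrete random element $\hat\zeta$ of $\cX$, obtained from $\zeta$ by a channel, whose Shannon entropy is at most $J$ and which satisfies
\[
\E\N(\zeta-\hat\zeta)\le CT\beta\sqrt{\frac{r+\log(n/J)}J}.
\]
\end{lemma}

For the last lemma, take spectral decompositions $\rho_i=\sum_j\lambda_{ij}\kb{e_{ij}}{e_{ij}}$ with $\lambda_{ij}>0$. Let $A$ be a random element of $\cA$. A \emph{probe} of $A$ at noise level $u$ picks $(i,j)$ with probability $\lambda_{ij}/n$ and reports $(i,j)$ together with $A_ie_{ij}+ug$. Here $g$ is a standard Gaussian vector in $\cK_i$, viewed as a real space of dimension at most $2r$. Let $Y_u$ consist of $n$ probes with independent randomness, and set
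\begin{equation}\label{eq:gamma}
\iota(u):=I[A;Y_u],\qquad\Gamma:=\int_0^\infty\iota(u)\,du .
\end{equation}
For $v\ge u$ we can obtain $Y_v$ from $Y_u$ by adding independent noise, so $\iota$ is nonincreasing.

\begin{lemma}[Random probes]\label{l:probe}
We have $\Gamma\le9T\sqrt{rn}$. Let $A'$ be a random element, on the same probability space, such that $(A',Y_u)$ has the same law as $(A,Y_u)$. Then $d_{ij}:=\|(A_i-A_i')e_{ij}\|$ satisfies
\[
\E\sum_{i,j}\lambda_{ij}\min\{d_{ij},u\}^2\le20u^2\iota(u),\qquad
\E\sum_{i,j}\lambda_{ij}(d_{ij}-u)_+\le20\Gamma .
\]
\end{lemma}
Lemmas \ref{l:type}--\ref{l:probe} are proved in Appendix \ref{app:lemmas}.

\subsection{Proof of Proposition \ref{prop}}
Choose $A=A(U)\in\cA$ with $\ip AX=\N(X)$. We construct a Markov chain $U\to V_0\to V_1\to\cdots$ and follow the decrease of $\E\ip A{X^k}$, where $X^k:=\E[X|V_k]$.

\emph{Step 1: noise levels.} Let $J_0=n$ and $J_k=2^{-k}J_0$. Let $k_*$ be the least $k\ge0$ with $J_k\le1+b$. Set $u_k^*=\inf\{u>0:\iota(u)\le J_k\}$. Then
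\[
\sum_{k\ge0}J_ku_k^*\le\int_0^\infty\sum_{k:\,J_k<\iota(u)}J_k\,du\le2\Gamma .
\]
Fix $\eta>0$ and put $u_k=u_k^*+\eta/(2J_0)$. The $u_k$ are nondecreasing, and
\begin{equation}\label{eq:levels}
\iota(u_k)\le J_k,\qquad\sum_{k\ge0}J_ku_k\le2\Gamma+\eta .
\end{equation}

\emph{Step 2: the first compression.} Since $\|X\|_1\le2n$, Lemma \ref{l:sparse} with $J=n$ gives $\hat X$ of entropy at most $n$ with $\E\N(X-\hat X)\le CT\sqrt{rn}$. Let $V_0=(Y_{u_0},\hat X)$. As $\hat X$ is a function of $V_0$,
\begin{equation}\label{eq:first}
\E\ip A{X-X^0}=\E\ip{A-\E[A|V_0]}{X-\hat X}\le2\E\N(X-\hat X)\le CT\sqrt{rn}.
\end{equation}

\emph{Step 3: the recursion.} Let $k<k_*$. In Step 4 we split $X^k=\xi^k+\zeta^k$, with both parts functions of $V_k$. Encode $\zeta^k$ as $\hat\zeta^k$ by Lemma \ref{l:sparse} with $J=J_{k+1}$. Add fresh noise to $Y_{u_k}$ to obtain $Y_{u_{k+1}}$, and set
\[
V_{k+1}=(Y_{u_{k+1}},\hat\zeta^k).
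\]
The previous encoding is discarded. Hence $I[U;V_k]\le\iota(u_k)+J_k\le2J_k$ for every $k\le k_*$. By Lemma \ref{l:info},
\begin{equation}\label{eq:budget}
\E\sum_iD(\rho_i+X_i^k\|\rho_i)\le2J_k+b,
\end{equation}
and the right side is at most $3J_k$ when $k<k_*$.

Draw $A'$ from the conditional law of $A$ given $V_{k+1}$, using fresh randomness. Then $(A',Y_{u_{k+1}})$ has the same law as $(A,Y_{u_{k+1}})$. The Markov property gives $X^{k+1}=\E[X^k|V_{k+1}]$, so
\[
\E\ip A{X^{k+1}}=\E\ip{\E[A|V_{k+1}]}{X^k}=\E\ip{A'}{X^k}.
\]
Also $\E\ip{A-A'}{\hat\zeta^k}=0$, since $\hat\zeta^k$ is a function of $V_{k+1}$. Therefore
\begin{equation}\label{eq:step}
\E\ip A{X^k-X^{k+1}}=\E\ip{A-A'}{X^k}\le\E\ip{A-A'}{\xi^k}+2\E\N(\zeta^k-\hat\zeta^k).
\end{equation}

\emph{Step 4: the split.} Put $\Delta_i=\sqrt{\rho_i+X_i^k}-\sqrt{\rho_i}$ and $x_{ij}=\Delta_ie_{ij}/\sqrt{\lambda_{ij}}$. Expanding the square gives
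\[
X_i^k=\sum_j\lambda_{ij}\big(\kb{x_{ij}}{e_{ij}}+\kb{e_{ij}}{x_{ij}}\big)+\Delta_i^2 .
\]
By Fact \ref{f:D} and \eqref{eq:budget},
\begin{equation}\label{eq:hell}
\E\sum_{i,j}\lambda_{ij}\|x_{ij}\|^2=\E\sum_i\|\Delta_i\|_2^2\le3J_k .
\end{equation}
Let $\theta_k=2^{-k/4}$. Define $\xi_i^k$ as the part of the sum over $j$ in which $\|x_{ij}\|\le\theta_k$, and let $\zeta_i^k=X_i^k-\xi_i^k$. Each remaining term of the sum has trace norm at most $2\lambda_{ij}\|x_{ij}\|\le2\lambda_{ij}\|x_{ij}\|^2/\theta_k$. Thus $\E\|\zeta^k\|_1\le9J_k/\theta_k$, and Lemma \ref{l:sparse} gives
\begin{equation}\label{eq:heavy}
\E\N(\zeta^k-\hat\zeta^k)\le CT\frac{J_k}{\theta_k}\sqrt{\frac{r+k+1}{J_{k+1}}}\le CT\sqrt{rn}\;2^{-k/4}\sqrt{k+1}.
\end{equation}
For the other part, apply Lemma \ref{l:probe} with $u=u_{k+1}$:
\begin{align}
\E\ip{A-A'}{\xi^k}
&\le2\E\sum_{i,j}\lambda_{ij}d_{ij}\|x_{ij}\|\mathbf 1\{\|x_{ij}\|\le\theta_k\}\nonumber\\
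&\overset a\le2\E\sum_{i,j}\lambda_{ij}\min\{d_{ij},u\}\|x_{ij}\|+2\theta_k\E\sum_{i,j}\lambda_{ij}(d_{ij}-u)_+\nonumber\\
&\overset b\le2\sqrt{20u^2J_{k+1}}\sqrt{3J_k}+40\theta_k\Gamma\ \le\ 22J_{k+1}u_{k+1}+40\theta_k\Gamma,\label{eq:light}
\end{align}
where $a$ uses $d=\min\{d,u\}+(d-u)_+$, and $b$ uses Cauchy--Schwarz, Lemma \ref{l:probe}, \eqref{eq:levels} and \eqref{eq:hell}.

\emph{Step 5: summation.} At the last level, Pinsker's inequality and \eqref{eq:budget} give
\[
\E\ip A{X^{k_*}}\le B\,\E\|X^{k_*}\|_1\le B\sqrt{2n(2J_{k_*}+b)}\le B\sqrt{6n(1+b)}.
\]
Add this to \eqref{eq:first} and to \eqref{eq:step} for all $k<k_*$. By \eqref{eq:levels}, \eqref{eq:heavy} and \eqref{eq:light},
\[
\E\N(X)\le C\big(T\sqrt{rn}+\Gamma+\eta\big)+B\sqrt{6n(1+b)}.
\]
Now use $\Gamma\le9T\sqrt{rn}$ and $B\le\sqrt2\,T$, and let $\eta\to0$.\qed

\subsection{Proof of Theorem \ref{main}}\label{sec:reduce}
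Write each $\rho(z)$ as a finite mixture of pure states of Schmidt rank at most $r$. We may then generate the data from i.i.d.\ pairs $\Xi=(Z_i,\psi_i)_{i\le n}$, with the $\psi_i$ hidden from the learner. Let $\rho_i$ be the test marginal of $\psi_i$. Given $\Xi$, the learner's POVM leaves the test systems in a state $\omega_W$ with $\E[\omega_W|\Xi]=\bigotimes_i\rho_i$. Let $X$ be its displacement, let $\N$ be the seminorm determined by $\Xi$, and set
\[
F:=\max_w\Big|\frac1n\sum_i\tr[L(w,Z_i)\rho_i]-l(w)\Big| .
\]
The empirical loss $\hat l(W,S)$ is the conditional mean of $\frac1n\sum_i\tr[L(W,Z_i)\omega_W^{(i)}]$ given $(W,S)$. Hence
\begin{equation}\label{eq:reduce}
|\gen(W,S)|\le\E\big[F+\N(X)/n\,\big|\,W,S\big].
\end{equation}

Let $\cE$ be an event determined by $(W,S)$, of probability $p>0$. Fact \ref{f:R}(a) gives $\E F\le2\Rad_n$. Fact \ref{f:R}(d) then gives $\E[F|\cE]\le2\Rad_n+B\sqrt{2\log(1/p)/n}$.

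Conditioned on $\Xi$ and $\cE$, the ensemble $\omega_W$ satisfies \eqref{eq:ens} with $b=\log(1/p_\Xi)$, where $p_\Xi=\Pr\{\cE|\Xi\}$. By concavity of $x\log(1/x)$,
\[
\E[b|\cE]=p^{-1}\E[p_\Xi\log(1/p_\Xi)]\le\log(1/p).
\]
Proposition \ref{prop}, Jensen's inequality and \eqref{eq:reduce} now yield
\[
\E\big[|\gen(W,S)|\,\big|\,\cE\big]\le C\sqrt r\,\Rad_n+CB\sqrt{\log(1/p)/n}.
\]
The sure event gives the first claim. For the second, let $\cE$ be the event that the stated bound fails. If $p>\delta$, the last inequality is contradicted.\qed

\section{Lower bounds on the generalization error}\label{sec:lower}
\begin{theorem}\label{lower}
In each case below, $\mathcal Z$ is a single point and the data is maximally entangled. There are a loss class with $\Rad^*\le1$ and $B\le1$, and a learner with a classical hypothesis, with the stated error.
\begin{enumerate}
\item[(a)] For every $n$, with $\lceil n/2\rceil$ qubits per test system, $\Gen\ge1/4$. The losses are explicit and have eigenvalues $\pm1$, and the learner uses $\mathrm{poly}(n)$ gates.
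\item[(b)] For every $n$ and $r\ge2$, with Schmidt rank at most $r$, $\ \Gen\ge\frac1{56}\min\{1,\sqrt{r/n}\}$.
\item[(c)] For every power of two $r$ with $2\le r\le\sqrt n$, with Schmidt rank $r$ and losses of Hilbert--Schmidt norm one, $\Gen\ge\frac15\sqrt{r/n}$.
\end{enumerate}
\end{theorem}

The learner measures many collective observables one after another, each very weakly, in the spirit of gentle measurement \cite{AR}.

\begin{lemma}\label{l:weak}
Let $M\le n$, and let $Q_1,\dots,Q_M$ be traceless Hermitian unitaries on $\C^d$. Take the data $\Phi_d$, the hypotheses $w\in\{\pm1\}^M$ and the losses $L(w)=-\sum_aw_aQ_a$. Then some learner has $\Gen\ge M/(4\sqrt n)$.
\end{lemma}
\begin{proof}
Let $t=1/\sqrt n$ and $G_a=\sum_iQ_a^{(i)}$, where the superscript denotes the site. Define
\[
K_a^\pm=\big(\cos(tG_a/2)\pm\sin(tG_a/2)\big)/\sqrt2,\qquad
F_w=K_M^{w_M}\cdots K_1^{w_1}K_1^{w_1}\cdots K_M^{w_M}.
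\]
Since $(K_a^\pm)^2=(\Id\pm\sin tG_a)/2$, the $F_w$ form a POVM. The learner measures their transposes on the training systems. Outcome $w$ leaves the test systems in the unnormalized state $F_w/d^n$. The true loss is zero. Writing $\tau$ for the normalized trace, we obtain
\begin{equation}\label{eq:weak}
\Gen=\frac1n\sum_{i,a}\tau\Big(Q_a^{(i)}\sum_ww_aF_w\Big).
\end{equation}
The map
\[
\Psi_a(O):=\sum_\pm K_a^\pm OK_a^\pm=\frac12\sum_\pm e^{\pm\mathrm itG_a/2}Oe^{\mp\mathrm itG_a/2}
\]
is unital and self-adjoint with respect to $\tau$. Summing over the coordinates of $w$ in order gives $\sum_ww_aF_w=\Psi_M\cdots\Psi_{a+1}(\sin tG_a)$.

On an operator supported on one site, $\Psi_a$ acts as $O\mapsto\cos^2(t/2)O+\sin^2(t/2)Q_aOQ_a$. It therefore moves a contraction by at most $2\sin^2(t/2)\le t^2/2$ in operator norm. Hence $\Psi_{a+1}\cdots\Psi_M(Q_a^{(i)})=\tilde Q_a^{(i)}$, where $\tilde Q_a$ is Hermitian and $\|\tilde Q_a-Q_a\|_\infty\le Mt^2/2\le1/2$.

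Since $e^{\mathrm itG_a}=(\cos t\,\Id+\mathrm i\sin t\,Q_a)^{\otimes n}$, the $(i,a)$ term of \eqref{eq:weak} equals
\[
\tau\big(\tilde Q_a^{(i)}\sin tG_a\big)=\sin t\,\cos^{n-1}t\;\tau(\tilde Q_aQ_a)\ge\frac{5t}6\,e^{-1/2}\,\frac12\ge\frac t4 .
\]
Here we used $\cos^{n-1}t\ge(1-\frac1{2n})^{n-1}\ge e^{-1/2}$. Summing proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Suppose that $\|\sum_ay_aQ_a\|_\infty\le\gamma\|y\|$ for all $y\in\mathbb R^M$. Then $(\tr[Q_a\varphi])_a$ has Euclidean norm at most $\gamma$ for every state $\varphi$. Divide the losses of Lemma \ref{l:weak} by $\gamma\sqrt M$. Each value of the loss is now an inner product of two vectors in the Euclidean unit ball, one depending on $w$ and one on $\varphi$. Cauchy--Schwarz gives $\Rad_m\le1/\sqrt m$ for all $m$, while
\[
\Gen\ge\frac1{4\gamma}\sqrt{M/n}.
\]

For (a), take $M=n$ pairwise anticommuting Pauli strings on $\lceil n/2\rceil$ qubits. Then $(\sum_ay_aQ_a)^2=\|y\|^2\Id$, so $\gamma=1$. Each two-outcome measurement uses one ancilla qubit that controls $e^{\pm\mathrm itG_a^T/2}$, a product of $n$ Pauli rotations.

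For (c), take the $M=r^2-1$ nontrivial Pauli strings on $\C^r$. Then $\|\sum_ay_aQ_a\|_2=\sqrt r\,\|y\|$, so we can use $\gamma=\sqrt r$. The bound follows from $M/r\ge3r/4$.

For (b), we use a random Euclidean section, as in \cite{FLM}. Let $k=\lfloor r/2\rfloor$, and let $O_1,\dots,O_k$ be independent Haar-random orthogonal $k\times k$ matrices. For unit vectors $y,x,x'\in\mathbb R^k$, the variable $\sum_ay_a\ip x{O_ax'}$ satisfies the hypothesis of Fact \ref{f:R}(c) with $v=1/k$. Its supremum is at most twice its maximum over three $1/6$-nets, each of size at most $13^k$. The expected supremum is thus at most $2\sqrt{6\log13}<8$. Fix matrices for which it is at most $8$, and take
\[
Q_a=\begin{pmatrix}0&O_a\\O_a^T&0\end{pmatrix},\qquad a\le M:=\min\{n,k\},\qquad\gamma=8 .
\]
The claim follows from $k\ge r/3$ and $32\sqrt3<56$.
\end{proof}

\begin{remark}
The functions in Theorem \ref{lower} are linear functions of norm at most one on a Euclidean unit ball. Their fat-shattering dimension at scale $\eps$ is $O(\eps^{-2})$, and they can be learned online with regret $O(\sqrt n)$. Part (a) shows that neither property implies generalization on entangled data. It also shows that \eqref{eq:caro} is tight for this class, since $\chi\le n\log2$. Part (c) concerns observables of bounded Hilbert--Schmidt norm, as used in quantum kernel methods \cite{Power}. Their dimension-free rate $n^{-1/2}$ can deteriorate to $n^{-1/4}$.
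\end{remark}

\begin{remark}
Collective measurements are essential in Theorem \ref{lower}. Suppose that the learner measures each training system once, separately and adaptively. The steered test states $\omega_i$ then give martingale differences $\gamma^{-1}(\tr[Q_a\omega_i])_a$ of norm at most one. Hence $|\Gen|\le1/\sqrt n$.
\end{remark}

\section{Bounds on the expected generalization error for quantum hypotheses}\label{sec:quantum}
\begin{theorem}[Quantum hypotheses]\label{quantum}
If every $\rho(z)$ has Schmidt number at most $r$, then every learner satisfies
\[
|\Gen|\le2(2r-1)\,\Rad_n .
\]
Conversely, for all $n$ and $r\ge2$, there is an instance with data $\Phi_r$ for which $B=1$, $\Rad^*\le\sqrt n/r$ and $|\Gen|\ge0.47$.
\end{theorem}
\begin{proof}
Introduce $\Xi$ and $\rho_i$ as in Section \ref{sec:reduce}, and let $r_i\le r$ be the rank of $\rho_i$. For the analysis only, measure the $i$-th test system with the POVM $r_i\varphi\,d\varphi$, where $d\varphi$ is the uniform measure on pure states in $\cK_i$. For the outcome $\varphi_i$, form the usual linear-inversion estimate $\hat\rho_i=(r_i+1)\varphi_i-\Pi_i$, as in classical shadows \cite{HKP}. It has trace norm $2r_i-1$. It is unbiased, in the sense that
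\[
\int\big((r_i+1)\varphi-\Pi_i\big)\,r_i\tr[\varphi O]\,d\varphi=O
\]
for every operator $O$ on $\cK_i$.

Let $\sigma$ be the hypothesis state given $\Xi$, $W$ and all the outcomes $\varphi_i$. By linearity, $\E[\hat\rho_i\otimes\sigma|W,S]=\sigma_i(W,S)$ and $\E[\sigma|W]=\sigma_{hyp}(W)$. The learner cannot change the marginal of the test systems, so the pairs $(Z_i,\hat\rho_i)$ are i.i.d., with $\E[\hat\rho_i|Z_i]=\rho_{te}(Z_i)$. Put $f_{w,\sigma}(z,O)=\tr[L(w,z)(O\otimes\sigma)]$. Then
\[
|\Gen|\le\E\sup_{w,\sigma}\Big|\frac1n\sum_i\big(f_{w,\sigma}(Z_i,\hat\rho_i)-\E f_{w,\sigma}(Z_i,\hat\rho_i)\big)\Big|\le2(2r-1)\Rad_n,
\]
by Fact \ref{f:R}(a).

For the converse, let $P$ be uniform on $\{1,\dots,n\}$ and let $\cW$ be a single point. The hypothesis system has one register $\C^r$ for each label. The loss $L(z)$ is the projector $\Phi_r$ on the test system and register $z$. For each label that occurs, the learner stores the training system of its first occurrence in that register. First occurrences have loss $1$. All other samples, and fresh samples, have loss $r^{-2}$. Thus
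\[
|\Gen|=(1-r^{-2})\big(1-(1-1/n)^n\big)\ge\tfrac34(1-e^{-1})>0.47 .
\]
If $\sigma_z$ is the marginal of $\sigma$ on register $z$, then $\tr[L(z)(\varphi\otimes\sigma)]=\tr[\varphi\,\sigma_z^T]/r$. Consider $m$ points, of which $m_z$ have label $z$. Their expected Rademacher supremum is at most
\[
\frac1r\sum_z\E\Big\|\sum_{j:\,z_j=z}\eps_j\varphi_j\Big\|_2\le\frac1r\sum_z\sqrt{m_z}\le\frac{\sqrt{nm}}r .
\]
This gives $\Rad^*\le\sqrt n/r$.
\end{proof}

\begin{corollary}\label{cor}
Let $r\ge2$. Over all instances with Schmidt number at most $r$, $B\le1$ and $\Rad^*\le1$, the supremum of $|\Gen|$ is
\[
\Theta\big(\min\{1,\sqrt{r/n}\}\big)\ \text{ for classical hypotheses},\qquad
\Theta\big(\min\{1,r/\sqrt n\}\big)\ \text{ for quantum hypotheses}.
\]
\end{corollary}
\begin{proof}
The upper bounds follow from Theorems \ref{main} and \ref{quantum} and from $|\Gen|\le2B$. For the lower bounds, use Theorem \ref{lower}(b), and multiply the loss in Theorem \ref{quantum} by $\min\{1,r/\sqrt n\}$.
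\end{proof}

\section{Bounds for a fixed entangled state}\label{sec:pure}
The Schmidt number gives the right factor in the worst case over states. For a given pure state, the factor is determined by $\kappa$ from Definition \ref{def:kappa}.

\begin{theorem}\label{pure}
Let $\psi$ be a pure state of Schmidt rank $r\ge2$, let $\rho(z)=\psi$ for all $z$, and consider classical hypotheses.
\begin{enumerate}
\item[(a)] If $\log|\cW|\le n/r$, then every learner satisfies $\E|\gen(W,S)|\le C\Rad^*\sqrt{\kappa(\psi)/n}$.
\item[(b)] For all $n\ge n_0(\psi)$, there are a label distribution, a loss class with $\log|\cW|\le n/r$, and a learner such that $\Gen\ge c\,\Rad^*\sqrt{(\kappa(\psi)-1)/n}>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:pure}.
\end{proof}

The two bounds match up to a universal constant whenever $\kappa(\psi)\ge2$. For smaller $\kappa(\psi)$, part (a) is already the classical rate.

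\begin{remark}
The Schmidt number in Theorem \ref{main} cannot be replaced by a function of the entanglement entropy that stays bounded near zero. Let the marginal of $\psi$ have one eigenvalue $1-p$ and $r-1$ eigenvalues $p/(r-1)$, with $p=e^{-\sqrt r}$. As $r\to\infty$, its R\'enyi entropy of every fixed positive order tends to zero. However, the terms of $\kappa(\psi)$ that involve the largest eigenvalue sum to $(2+o(1))\sqrt r$. Theorem \ref{pure}(b) therefore gives a factor of order $r^{1/4}$ for a state that is exponentially close in $\sqrt r$ to a product state.
\end{remark}

\section{Conclusion}
Entanglement between test and training data allows overfitting that the complexity of the loss functions does not detect. Its largest effect is a factor $\sqrt r$ for classical hypotheses and $r$ for quantum hypotheses. For classes with $\Rad^*\le1$ and $B\le1$, and small $\eps$, guaranteeing error $\eps$ for all learners therefore takes $\Theta(r/\eps^2)$ and $\Theta(r^2/\eps^2)$ samples, respectively.

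We have not determined whether the condition on $|\cW|$ in Theorem \ref{pure}(a) can be removed. The exact factor for an individual mixed state, or for an individual state with quantum hypotheses, is also open.

\appendices
\section{Proofs of Lemmas \ref{l:type}, \ref{l:sparse} and \ref{l:probe}}\label{app:lemmas}
\subsection{Proof of Lemma \ref{l:type}}
Discard zero terms and write $G_t=a_t\bar G_t$ with $a_t=\|G_t\|_1$. Let $a^2=\sum_ta_t^2/m'$ and $k_t=\lceil a_t^2/a^2\rceil$, so that $\sum_tk_t\le2m'$. Let $b_t$ be a sum of $k_t$ independent signs.

The sum $\sum_tb_t\bar G_t$ splits into two Rademacher sums, each of at most $m'$ single-site terms of trace norm one. Padding with zeros and using the definition of $\Rad_{m'}$, we get $\E\N(\sum_tb_t\bar G_t)\le2m'\Rad_{m'}$.

On the other hand, $b_t$ has the law of $\eps_t|b_t|$, and $\E|b_t|\ge a_t/(\sqrt2a)$. Jensen's inequality and Fact \ref{f:R}(b) give
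\[
\E\N\Big(\sum_t\eps_tG_t\Big)\le\sqrt2\,a\,\E\N\Big(\sum_tb_t\bar G_t\Big)\le2\sqrt2\,a\,m'\Rad_{m'},
\]
which implies the claim.\qed

\subsection{Proof of Lemma \ref{l:sparse}}
Choose a $1/4$-net of the unit sphere of each $\cK_i$, of size at most $81^r$. An \emph{atom} is an element of $\cX$ that equals $\pm\kb xx$ at one site, for a net point $x$, and vanishes elsewhere. There are $q\le2n81^r$ atoms. Every pure state at a site is within $1/2$ of an atom in trace norm. Diagonalizing, rounding to atoms and repeating on the remainder gives
\[
\zeta=\sum_ay_a\,a,\qquad y_a\ge0,\qquad\sum_ay_a\le2\|\zeta\|_1,
\]
where $a$ ranges over the atoms.

Put $\ell=r+\log(n/J)$, $\mu=c_0J/\ell$ and $m=\lfloor\mu\rfloor\le n$, with a universal $c_0\in(0,1)$ chosen below. If $m=0$, take $\hat\zeta=0$. The claim then follows from $\ell/J>c_0$ and $\N(\zeta)\le B\|\zeta\|_1\le\sqrt2\,T\|\zeta\|_1$.

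Otherwise, given $\zeta$, make $M=m\lceil\|\zeta\|_1/\beta\rceil$ independent draws. Each draw equals the atom $a$ with probability $my_a/(2\beta M)$, and equals zero with the remaining probability. Let $\hat\zeta$ be $2\beta/m$ times their sum, so that $\E[\hat\zeta|\zeta]=\zeta$. Use Fact \ref{f:R}(a), and apply Lemma \ref{l:type} with $m'=n$ to each block of $m$ draws. This gives
\[
\E\N(\zeta-\hat\zeta)\le\frac{4\beta}m\cdot3T\sqrt m\cdot\E\lceil\|\zeta\|_1/\beta\rceil\le\frac{24T\beta}{\sqrt m}.
\]
Since $m\ge\mu/2$, this is the required error bound.

Finally, $\hat\zeta$ is determined by the $q$ counts of the atoms, and the expected total count is at most $m\le\mu$. A nonnegative integer variable with mean $x$ has entropy at most $x\log(e(1+1/x))$, which is concave and increasing in $x$. The entropy of $\hat\zeta$ is therefore at most
\[
\mu\log\big(e(1+q/\mu)\big)\le\frac{c_0J}\ell\big(C\ell+\log(1/c_0)\big).
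\]
This is at most $J$ when $c_0$ is small enough.\qed

\subsection{Proof of Lemma \ref{l:probe}}
Condition on the probe positions, which are independent of $A$. Let $e_t$ and $g_t$ be the eigenvector and the Gaussian vector of probe $t$. Let $G_t=(\kb{e_t}{g_t}+\kb{g_t}{e_t})/2$, placed at the probed site. Then $\|G_t\|_1\le\|g_t\|$ and $\E\|g_t\|^2\le2r$. Fact \ref{f:G}, the symmetry of the $g_t$ and Lemma \ref{l:type} give
\[
\Gamma\le2\E\N\Big(\sum_{t=1}^nG_t\Big)\le6T\sqrt{2rn}\le9T\sqrt{rn}.
\]

Fix $v\ge u$ and obtain $Y_v$ from $Y_u$ with fresh noise. Then $(A',Y_v)$ and $(A,Y_v)$ have the same law. Consider one additional probe at level $v$. Let $p_{ij}^A$ be the law of its answer at position $(i,j)$ given $A$, and let $q_{ij}$ be that law given $Y_v$. The probes are i.i.d.\ given $A$, so their successive information gains are nonincreasing. The gain of probe $n+1$ is therefore at most $\iota(v)/n$. In other words,
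\[
\E\sum_{i,j}\lambda_{ij}D(p_{ij}^A\|q_{ij})\le\iota(v).
\]
The same bound holds with $A'$ in place of $A$, by equality of laws.

The squared Hellinger distance $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$ is at most $D(p\|q)$. The triangle inequality for $h$ thus gives $\E\sum_{i,j}\lambda_{ij}h^2(p_{ij}^A,p_{ij}^{A'})\le4\iota(v)$. For these two Gaussian laws,
\[
h^2(p_{ij}^A,p_{ij}^{A'})=2\big(1-e^{-d_{ij}^2/(8v^2)}\big)\ge\tfrac15\min\{1,d_{ij}^2/v^2\}.
\]
Hence $\E\sum_{i,j}\lambda_{ij}\min\{1,d_{ij}^2/v^2\}\le20\iota(v)$. Taking $v=u$ proves the first inequality. For the second, integrate $\sum_{i,j}\lambda_{ij}\Pr\{d_{ij}>v\}\le20\iota(v)$ over $v\ge u$.\qed

\section{Proof of Theorem \ref{pure}}\label{app:pure}
Let $\rho$ be the test marginal of $\psi$, identify its support with $\C^r$, and write $\kappa=\kappa(\psi)$. The standard Hermitian matrix basis in an eigenbasis of $\rho$ gives Hilbert--Schmidt orthonormal eigenvectors $E_1,\dots,E_{r^2}$ of $\Omega$. They satisfy $\|E_a\|_1\le\sqrt2$, and the eigenvalues $\Lambda_a>0$ sum to $\kappa$.

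\subsection{The upper bound}
By \eqref{eq:reduce} and $\E F\le2\Rad_n$, it suffices to prove $\E\N(X)\le C\Rad^*\sqrt{\kappa n}$ for fixed labels, with $U=W$ and $b=0$. We run the proof of Proposition \ref{prop} with a different split and different observations.

\emph{The split.} Let $\sigma$ be a state on $\C^r$, and let $G$ be Hermitian with $\|G\|_\infty\le1$. The measure in Fact \ref{f:S} has first moment $\tr[\rho G]$ and second moment $\tr[G\,\Omega(G)]$. Since $e^x\le1+x+x^2$ on $[-1,1]$, Fact \ref{f:D} gives
\[
\tr[G(\sigma-\rho)]-\tr[G\,\Omega(G)]\le D(\sigma\|\rho).
\]
Let $G_*$ maximize the left side over $\|G\|_\infty\le1$. Put $\xi=2\Omega(G_*)$ and $\zeta=\sigma-\rho-\xi$. First-order optimality gives $\tr[G_*\zeta]=\|\zeta\|_1$. Evaluating at $G_*$, we find
\begin{equation}\label{eq:km}
\tfrac14\|\Omega^{-1/2}(\xi)\|_2^2+\|\zeta\|_1\le D(\sigma\|\rho).
\end{equation}
We apply this split to $\sigma=\rho+X_i^k$ at each site.

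\emph{The observations.} Let $Y_u$ be $(\Omega^{1/2}(A_i))_{i\le n}$ plus $u$ times a standard Gaussian vector in $\cX$, and define $\iota$ and $\Gamma$ by \eqref{eq:gamma}. Let $E_a^{(i)}\in\cX$ denote $E_a$ placed at site $i$, and let the $g_{ia}$ be independent standard Gaussians. Fact \ref{f:G} and Lemma \ref{l:type} with $m=m'=nr^2$ give
\[
\Gamma\le2\E\N\Big(\sum_{i,a}g_{ia}\sqrt{\Lambda_a}\,E_a^{(i)}\Big)\le6\Rad^*\sqrt{2\kappa n}.
\]
Suppose that $(A',Y_u)$ has the law of $(A,Y_u)$. Comparing both $A$ and $A'$ with $\E[A|Y_u]$ and using Fact \ref{f:G}, we get
\begin{equation}\label{eq:mmse}
\E\sum_i\|\Omega^{1/2}(A_i-A_i')\|_2^2\le8u^2\iota(u).
\end{equation}

\emph{The chain.} Use Step 1 with $J_0=n/r$. In place of Step 2, take $V_0=(Y_{u_0},U)$. Then $X^0=X$ and $I[U;V_0]\le\log|\cW|\le J_0$. Step 3 is unchanged, so \eqref{eq:budget} and \eqref{eq:step} hold. By \eqref{eq:km}, \eqref{eq:mmse} and Cauchy--Schwarz,
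\[
\E\ip{A-A'}{\xi^k}\le\sqrt{8u_{k+1}^2J_{k+1}}\sqrt{12J_k}\le14J_{k+1}u_{k+1}.
\]
Also $\E\|\zeta^k\|_1\le3J_k$, so Lemma \ref{l:sparse} gives
\[
\E\N(\zeta^k-\hat\zeta^k)\le CT\sqrt{J_k(r+\log r+k+1)}\le CT\sqrt{n2^{-k}(k+1)}.
\]
Summing as in Step 5 gives $\E\N(X)\le C(\Gamma+T\sqrt n)\le C\Rad^*\sqrt{\kappa n}$.\qed

\subsection{The lower bound}
\emph{The class.} Let $G=\sum_a\eps_aE_a$, so that $\|G\|_\infty\le\|G\|_2=r$. Define
\[
\sigma_G:=\rho+t\,\Omega\big(G-\tr[\rho G]\Id\big),\qquad v:=\kappa-\tr[\rho^2]\ge\kappa-1>0 .
\]
For small $t>0$, the $\sigma_G$ are states with average $\rho$. We have $\E\tr[G\,\Omega(G)]=\kappa$ and $\E(\tr[\rho G])^2=\tr[\rho^2]$. Together with Fact \ref{f:D}, these give
\[
\E\tr[G\sigma_G]=tv,\qquad\E D(\sigma_G\|\rho)=t^2v/2+O(t^3).
\]
Fix $t$ so small that $\E D(\sigma_G\|\rho)<t^2v\le1/(2r)$. Take $M=\lceil e^{nt^2v}\rceil$ hypotheses, so that $\log M\le n/r$ for large $n$. Let $P$ be uniform on $n^3$ labels. Draw independent copies $G_{w,z}$ of $G$, and set $L(w,z)=-G_{w,z}$. Limits below are for $n\to\infty$ with $\psi$ and $t$ fixed.

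\emph{The learner.} The labels $z_1,\dots,z_n$ are distinct with probability $1-o(1)$. In that case, consider the ideal state
\[
\frac1M\sum_w\kb ww\otimes\bigotimes_i\sigma_{G_{w,z_i}}
\]
of $W$ and the test systems. By Fact \ref{f:C}, its test marginal is within $o(1)$ of $\rho^{\otimes n}$ in expected trace norm. The learner holds a purification of $\rho^{\otimes n}$. By Uhlmann's theorem, an isometry on the training systems followed by a measurement of $W$ produces the ideal state up to expected error $o(1)$. If labels repeat, the learner acts arbitrarily.

In the ideal state, $W$ is independent of the random class. Averaged over the class, its true loss is $0$ and its empirical loss is $-tv$. All losses are bounded by $r$, so the average of $\Gen$ over the class is $tv-o(1)$. Since $\Gen\le2r$ always, we have $\Gen\ge tv/2$ with probability at least $tv/(5r)$ for large $n$. It remains to show that, with probability $1-o(1)$,
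\begin{equation}\label{eq:code}
\Rad^*\le C\sqrt{\log M}\le Ct\sqrt{nv}.
\end{equation}
A class with both properties satisfies $\Gen\ge c\,\Rad^*\sqrt{v/n}$, as required.

\emph{The Rademacher complexity.} In the basis $E_a$, the tuple $(G_{w,z})_z$ is a uniform vector $a_w\in\{\pm1\}^d$, where $d=n^3r^2$. Take a $d^{-1/2}$-net of the Hilbert--Schmidt unit ball of real $d\times d$ matrices, of size at most $(3\sqrt d)^{d^2}$. For $\Theta$ in the net, let $\mathcal C_\Theta=\{a:\|\Theta a\|\le2\}$. Markov's inequality gives $\Pr\{a_w\in\mathcal C_\Theta\}\ge3/4$.

Call $w$ \emph{exceptional} for $\Theta$ if $\mathrm{dist}(a_w,\mathcal C_\Theta)>6\sqrt{\log M}$. By Fact \ref{f:T}, this has probability at most $\frac43M^{-9/4}\le M^{-2}$, independently for different $w$. The probability that $d^3$ or more hypotheses are exceptional for $\Theta$ is thus at most $M^{-d^3}$. By a union bound, with probability $1-o(1)$ every $\Theta$ in the net has fewer than $d^3$ exceptional hypotheses. Assume that this holds.

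Any $m$ points $(z_j,\varphi_j)$ correspond to vectors $x_j\in\mathbb R^d$ of norm at most one, with $\tr[G_{w,z_j}\varphi_j]=\ip{a_w}{x_j}$. Let $\Sigma=\frac1m\sum_jx_jx_j^T$, and choose $\Theta$ in the net within $d^{-1/2}$ of $\Sigma^{1/2}$. For non-exceptional $w$, let $b_w$ be the projection of $a_w$ onto $\mathcal C_\Theta$. Then $\|a_w-b_w\|\le6\sqrt{\log M}$. Also $\|b_w\|\le\sqrt d$, because $0\in\mathcal C_\Theta$. Hence $\|\Sigma^{1/2}b_w\|\le3$, that is, $\sum_j\ip{b_w}{x_j}^2\le9m$. For exceptional $w$, we use $|\ip{a_w}{x_j}|\le r$. Cauchy--Schwarz and Fact \ref{f:R}(c) give
\[
\E\max_w\Big|\Big\langle a_w,\sum_j\eps_jx_j\Big\rangle\Big|\le6\sqrt{m\log M}+3\sqrt{2m\log(2M)}+r\sqrt{2m\log(2d^3)}.
\]
This holds for every $m$ and every choice of points. Since $\log d=O(\log n)$ while $\log M$ grows linearly in $n$, it proves \eqref{eq:code}.\qed

\end{document}
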